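# Convergence Rates of the Preference Robust Generalized Shortfall Risk Measure When Certainty Equivalents Are Elicited at Finitely Many Probability Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Xu [17] construct a preference robust generalized shortfall risk measure from pairwise comparisons and certainty equivalents. In their tests the certainty equivalents concern two-outcome lotteries with finitely many probability levels, and the robust risk is seen to approach the true risk. We determine how fast this can happen when the weighting functions are known, the true S-shaped value function is of power type, and the error is measured uniformly over prospects in a fixed range. The answer depends on Diophantine properties of the distorted log-odds of the levels.

We define an explicit arithmetic function $\Phi_M(\tau)$. Any number of such certainty equivalents with relative tolerance $\tau$, together with $M$ arbitrary comparisons, leaves an error of order at least $\Phi_M(\tau)$. This order is attained for $M\le\tau^{-1/2}$. For a family of random questionnaires that includes the one in [17], we determine the error up to a subpolynomial factor. In the test example of [17], $K$ certainty equivalents and a fixed number of comparisons almost surely leave an error of at least $cK^{-8/15}/\log K$ for large $K$. The exponent $8/15$ is attained if and only if a special case of the Lang–Waldschmidt conjecture holds for $\log2,\log3,\log7$.

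## 1 Introduction

Consider a financial loss $\xi$ with values in $[0,1]$, a value function $v$ on $[-1,1]$ and probability weighting functions $w^-,w^+$. Cumulative prospect theory (CPT) [15] evaluates a bounded random variable $Y$ by
$$
\mathbb E_w[Y]=\int_0^\infty w^+(\mathbb P(Y\ge t))\,dt-\int_{-\infty}^0w^-(\mathbb P(Y\le t))\,dt .
$$
Mao and Cai [14] use this functional to extend the shortfall risk of Föllmer and Schied [11] to the generalized shortfall risk
$$
\text{(GSR-CPT)}\qquad \rho_v(\xi):=\inf\{z\in[0,1]:\mathbb E_w[v(\xi-z)]\le0\}.
$$
When the decision maker's (DM's) true value function $v_*$ is only known to lie in a set $\mathcal V$, the preference robust version is
$$
\text{(PRGSR-CPT)}\qquad \rho_{\mathcal V}(\xi):=\sup_{v\in\mathcal V}\rho_v(\xi).
$$

Delage, Guo and Xu [10] introduce this approach for convex loss functions, and Zhang and Xu [17] carry it over to CPT. In the tests of [17], $\mathcal V$ is determined by $M$ pairwise comparisons and by intervals for the certainty equivalents of $K$ random two-outcome lotteries, whose probabilities lie in $\{0.1,\dots,0.9\}$. Convergence is reported as $K$ or $M$ grows, without a rate. Subsequent work designs comparisons adaptively. Chen, Liu and Xu [4] develop the utility split of Armbruster and Delage [1] into the maximum utility split, and Zhang, Delage and Xu [16] give a polyhedral method for eliciting value and weighting functions together.

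In this paper we ask how much accuracy the certainty equivalent questionnaire can deliver. Put
$$
\lambda(p):=\log\frac{w^+(p)}{w^-(1-p)} .
$$
On a logarithmic value scale, an answer at level $p$ ties the positive branch of $v$ at $s$ to the negative branch at $s+\lambda(p)$. An oscillation whose period nearly divides every difference $\lambda(p)-\lambda(p')$ is therefore nearly invisible. We show that, for known weighting functions and a power-type $v_*$, these oscillations account for the whole error. Theorems 3.1 and 4.1 give lower and upper bounds for every finite set of at least two levels, and they match when $M\le\tau^{-1/2}$. Theorem 5.1 treats random questionnaires, including those with exact answers.

The closest identification results known to us are qualitative. Chudziak [6] studies whether CPT premium principles are determined by risks with few outcomes, and Chudziak, Halicki and Wójcik [7] derive scale invariance from invariance at two parameter values. Rates governed by Diophantine approximation occur in the linear problem of boxcar deconvolution; see Johnstone and Raimondo [12] and De Canditiis and Pensky [9]. We are not aware of earlier rates of this kind in preference elicitation. Our proofs use several classical tools: Dirichlet's pigeonhole argument, the dimension count of optimal recovery, Moreau envelopes, and a Poisson summation bound for packings as in Cohn and Elkies [8].

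Section 2 sets up the model. Section 3 proves the lower bound, and Section 4 gives a scheme attaining it. Section 5 deals with random questionnaires and the test example of [17].

We write $\rho_*=\rho_{v_*}$ and $\|\cdot\|$ for the supremum norm. The positive constants $c,C$ may change from line to line. They depend on the fixed data of the model and of the scheme, but never on $K$, $M$, $\tau$ or the particular questions.

## 2 PRGSR-CPT and its elicitation error

### 2.1 Construction of the ambiguity set

The weighting functions are increasing homeomorphisms of $[0,1]$, so $\lambda$ is an increasing homeomorphism from $(0,1)$ onto $\mathbb R$. As in [17], they are known when $\mathcal V$ is constructed.

For a value function $v$, write $u_\pm(x)=\pm v(\pm x)$ for $x\in[0,1]$, and let $u^*_\pm$ correspond to $v_*$. The set $\mathcal V_S$ of S-shaped value functions consists of those $v$ for which $u_\pm$ are continuous, strictly increasing and concave, with $u_\pm(0)=0$ and $u_\pm(1)=u_\pm^*(1)$.

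For bounded $Y$ and $t>0$,
$$
\mathbb E_w[Y]-\mathbb E_w[Y-t]=\int_0^t\big[w^+(\mathbb P(Y\ge x))+w^-(\mathbb P(Y\le x))\big]dx\in[ct,2t].\tag{2.1}
$$
Since $\mathbb E_w$ is monotone, it follows that $z\mapsto\mathbb E_w[v(\xi-z)]$ is continuous and strictly decreasing. Its unique zero is $\rho_v(\xi)$. For a fixed prospect $\zeta$, the quantity $\mathbb E_w[v(\zeta)]$ is the integral of $v$ against the decision weights of $\zeta$, so it is linear in $v$.

**Assumption 2.1 (Power type).** The true value function lies in $\mathcal V_S$. For some $\kappa\in(0,1)$, we have $\kappa u_+^*\le u_-^*$, and each $u\in\{u_+^*,u_-^*\}$ is $C^2$ on $(0,1]$ with
$$
xu'(x)\ge\kappa u(x),\qquad \kappa u(x)\le-x^2u''(x)\le u(x)/\kappa .
$$

This assumption is in force throughout. It covers $u_+^*=x^\alpha$ and $u_-^*=kx^\beta$ with $k>0$ and $0<\beta\le\alpha<1$, and hence the value functions of [15] and [17].

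Fix a finite set $P\subset(0,1)$ of at least two *levels*, with minimum $\underline p$ and maximum $\bar p$. Let $A_{r,p}$ equal the *stake* $r\in(0,1]$ with probability $p$, and $0$ otherwise.

**Definition 2.1 (Questions).** A certainty equivalent question about $\xi$ with tolerance $\tau\in[0,1]$ imposes
$$
|\rho_v(\xi)-\rho_*(\xi)|\le\tau\rho_*(\xi).
$$
It is a *standard question* $(r,p,\tau)$ if $\xi=A_{r,p}$ with $p\in P$. A pairwise comparison of prospects $\zeta,\zeta'$ with values in $[-1,1]$ imposes an inequality between $\mathbb E_w[v(\zeta)]$ and $\mathbb E_w[v(\zeta')]$ that holds for $v_*$. An *additional question* is any pairwise comparison, or any certainty equivalent question, possibly with tolerance zero. The ambiguity set $\mathcal V$ consists of the $v\in\mathcal V_S$ satisfying all the questions.

**Definition 2.2 (Elicitation error).** Fix $R$ with
$$
0<R<\min\{1-\rho_*(A_{1,\underline p}),\ \rho_*(A_{1,\bar p})\}\tag{2.2}
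$$
and put
$$
\operatorname{Err}(\mathcal V):=\sup_{0\le\xi\le R}\{\rho_{\mathcal V}(\xi)-\rho_*(\xi)\}.
$$

Condition (2.2) excludes arguments of $v$ that no standard question reaches.

### 2.2 Logarithmic coordinates

Let $X_\pm$ be the inverse of $\log u_\pm^*$, defined on $(-\infty,\log u_\pm^*(1)]$. With $u=u_\pm^*$ we have $X'=u/u'$ and $X''=X'(1-uu''/u'^2)$. Concavity gives $xu'\le u$, so
$$
X\le X'\le X/\kappa,\qquad 0\le X''\le CX,\qquad u(x')/u(x)\ge(x'/x)^\kappa\quad(x\le x').\tag{2.3}
$$
We describe a candidate $v$ by
$$
f_\pm(s):=\log u_\pm(X_\pm(s))-s .
$$
Thus $v_*$ corresponds to $f_\pm=0$.

The number $\rho_v(A_{r,p})$ is the zero of the decreasing function
$$
H(z)=\log u_+(r-z)-\log u_-(z)+\lambda(p),\qquad |H'(z)|\le\frac1{r-z}+\frac1z\ \text{ a.e.}\tag{2.4}
$$
Put $y=\rho_*(A_{r,p})$ and $x=r-y$. We call $s=\log u_+^*(x)$ the *position* of the lottery. Then
$$
x=X_+(s),\qquad y=X_-(s+\lambda(p)),\qquad H(y)=f_+(s)-f_-(s+\lambda(p)).\tag{2.5}
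$$
For fixed $p\in P$,
$$
1\le\frac{d\log r}{ds}\le\frac1\kappa,\qquad y\le Cx.\tag{2.6}
$$
The first assertion follows from (2.3). For the second, if $y>x$, then $e^{\lambda(p)}u_+^*(x)=u_-^*(y)\ge\kappa(y/x)^\kappa u_+^*(x)$.

Let $S_p$ be the position of $A_{1,p}$. Since $\rho_*(A_{1,p})$ increases with $p$, the number $S_p$ decreases and $S_p+\lambda(p)$ increases. Put $B_+=S_{\underline p}$ and $B_-=S_{\bar p}+\lambda(\bar p)$. Every standard question has $s\le B_+$ and $s+\lambda(p)\le B_-$, and $R<X_\pm(B_\pm)<1$.

**Lemma 2.1.** There are constants $L,c_0>0$ with the following properties.

(i) For every $v\in\mathcal V_S$, the functions $f_\pm$ are $L$-Lipschitz and $f_\pm(s)-Ls^2$ are concave.

(ii) If $v\in\mathcal V_S$ satisfies a standard question $(r,p,\tau)$ with position $s$ and $\tau\le c_0$, then $|f_+(s)-f_-(s+\lambda(p))|\le C\tau$.

(iii) Let $\phi_\pm$ be $C^2$, vanish at $\log u^*_\pm(1)$, and satisfy $\|\phi_\pm^{(j)}\|\le c_0$ for $j=0,1,2$. Then
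$$
u_\pm=u^*_\pm\cdot\big(1+\phi_\pm(\log u^*_\pm)\big)\tag{2.7}
$$
defines some $v\in\mathcal V_S$. This $v$ satisfies a standard question $(r,p,\tau)$ with position $s$ whenever $|\phi_+(s)-\phi_-(s+\lambda(p))|\le c_0\tau$.

**Proof.** Part (i). The right derivative $\psi$ of $\log u_\pm$ is non-increasing, and $0\le\psi(x)\le1/x$. Hence $f'+1=\psi(X)X'\in[0,1/\kappa]$. For $s<s'$, (2.3) gives
$$
f'(s')-f'(s)\le\psi(X(s'))\,(X'(s')-X'(s))\le C(s'-s).
$$

Part (ii). By (2.6), for small $c_0$ we have $|H'|\le2/x+2/y$ within distance $\tau y$ of $y$. As $H$ vanishes somewhere in this interval, $|H(y)|\le C\tau$. Now use (2.5).

Part (iii). Take $c_0\le\kappa/8$ and drop the signs. We have
$$
u'=u_*'(1+\phi+\phi'),\qquad u''=u_*''(1+\phi+\phi')+\frac{u_*'^2}{u_*}(\phi'+\phi'').
$$
Since $u_*'^2/u_*\le u_*/x^2\le-u_*''/\kappa$, this gives $u''<0$ and $xu'/u\ge\kappa/2$. Thus $v\in\mathcal V_S$ and $H'(z)\le-\kappa/(2z)$. Moreover $f_\pm=\log(1+\phi_\pm)$, so the hypothesis gives $|H(y)|\le2c_0\tau$. It follows that $|\log(\rho_v(A_{r,p})/y)|\le\tau/2$, which implies the constraint. ∎

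### 2.3 Arithmetic of the probability levels

We call the numbers $\lambda(p)-\lambda(p')$, for $p,p'\in P$, *shifts*. They generate an additive group $\Lambda$ of rank $d+1$, where $0\le d\le|P|-2$. Fix a $\mathbb Z$-basis $\theta_0>0,\theta_1,\dots,\theta_d$ of $\Lambda$ and put
$$
\alpha_i=\theta_i/\theta_0,\qquad\Delta(q)=\max_{1\le i\le d}\operatorname{dist}(q\alpha_i,\mathbb Z).
$$
When $d=0$, set $\Delta=0$ and $\tau/0=\infty$.

**Definition 2.3.** For $0<\tau\le1$, let $\Phi_0(\tau)\ge\Phi_1(\tau)\ge\cdots$ be the non-increasing rearrangement of
$$
\mu_q=\min\{q^{-2},\ \tau/\Delta(q)\},\qquad q=1,2,\dots
$$
Write $N(\varepsilon)=\#\{q:\mu_q\ge\varepsilon\}$. Thus $N(\varepsilon)\le M$ if and only if $\varepsilon>\Phi_M(\tau)$.

Up to constants, $\mu_q$ is the amplitude that the S-shape and the tolerance allow an oscillation of period $\theta_0/q$ to have.

**Proposition 2.1.**

(i) For $0<t\le1$ and integers $n\ge1$,
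$$
t\Phi_M(\tau)\le\Phi_M(t\tau)\le\Phi_M(\tau),\qquad N(\varepsilon/n^2)\ge nN(\varepsilon),
$$
$$
\min\{\tau,(M+1)^{-2}\}\le\Phi_M(\tau)\le(M+1)^{-2}.
$$

(ii) If $(M+1)^2\tau\le1$, then $\Phi_M(\tau)\ge\frac12\big(\tau^d/(M+1)\big)^{2/(2d+1)}$.

(iii) If $\Delta(q)\ge cq^{-\sigma}$ for all $q\ge1$, then $\Phi_M(\tau)\le C\big(\tau/(M+1)^\sigma\big)^{2/(2+\sigma)}$.

**Proof.** Part (i). Only the assertion about $N$ needs an argument. Let $\bar q$ be the largest integer counted by $N(\varepsilon)$. The integers $j\bar q+q$, with $0\le j<n$ and $\mu_q\ge\varepsilon$, are distinct. Since $\Delta$ is subadditive, each is counted by $N(\varepsilon/n^2)$.

Part (ii). Let $y=((M+1)^2\tau)^{-1/(2d+1)}$ and $n=\lfloor y\rfloor$. Divide $[0,1)^d$ into $n^d$ equal cubes. One of them contains the point $q\alpha\bmod1$ for $M+2$ of the integers $0\le q\le(M+1)n^d$. Subtracting the smallest gives $M+1$ positive integers $q\le(M+1)n^d$ with $\Delta(q)\le1/n$. Each has $\mu_q\ge\tau y/2$.

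Part (iii). Write $\Phi=\Phi_M(\tau)$. Among $0$ and $M+1$ integers with $\mu_q\ge\Phi$, two differ by some positive $q'\le\Phi^{-1/2}/(M+1)$. Hence $c\Phi^{\sigma/2}(M+1)^\sigma\le\Delta(q')\le2\tau/\Phi$. ∎

## 3 Lower bound on the elicitation error

Write $\Phi=\Phi_M(\tau)$ and choose $M+1$ integers $q$ with $\mu_q\ge\Phi$. Let $E$ be the real span of $\cos(2\pi qs/\theta_0)$ and $\sin(2\pi qs/\theta_0)$ over these $q$. This space has dimension $2M+2$ and is invariant under translation. Its elements have period $\theta_0$ and mean zero.

**Lemma 3.1.** For $g\in E$, $j=1,2$ and every shift $\gamma$,
$$
\|g^{(j)}\|\le C\Phi^{-j/2}\|g\|,\qquad\|g(\cdot+\gamma)-g\|\le C(\tau/\Phi)\|g\|.
$$

**Proof.** The first estimate is Bernstein's inequality, since $q\le\Phi^{-1/2}$.

Each shift is a fixed integer combination of the $\theta_i$, so it suffices to prove the second estimate for $\gamma=\theta_i$, $i\ge1$. Put $\nu=\tau/\Phi$. The case $\nu>1/4$ is trivial. Otherwise, fix a Schwartz function $k$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. By Poisson summation,
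$$
\sum_{n\in\mathbb Z}\nu k(\nu n)e^{-2\pi \mathrm i ny}=\sum_{j\in\mathbb Z}\hat k((y+j)/\nu)=1\qquad\text{if }\operatorname{dist}(y,\mathbb Z)\le\nu .
$$
Taking $y=q\alpha_i$ shows that $g(s)=\sum_n\nu k(\nu n)g(s-n\theta_i)$. Consequently
$$
\|g(\cdot+\theta_i)-g\|\le\nu\|g\|\sum_n|k(\nu n+\nu)-k(\nu n)|\le\nu\|k'\|_{L^1}\|g\|.\qquad∎
$$

The next theorem holds for each individual $v_*$. The questions may be adaptive, and may even be chosen with knowledge of $v_*$.

**Theorem 3.1.** Let Assumption 2.1 hold and let $0<\tau\le1$. Suppose that $\mathcal V$ is generated by any family of standard questions with tolerances at least $\tau$, and by at most $M$ additional questions. Then
$$
\operatorname{Err}(\mathcal V)\ge c\,\Phi_M(\tau).
$$
If $d=0$, then $\operatorname{Err}(\mathcal V)\ge c(M+1)^{-2}$ even when all tolerances are zero.

**Proof.** *Step 1. The standard questions.* Put $\lambda_0=\lambda(\underline p)$. Fix smooth functions $\chi_\pm$ that equal $1$ on $(-\infty,B_\pm]$ and vanish at $\log u^*_\pm(1)$. For $g\in E$, define $v$ by (2.7) with
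$$
\phi_+=\chi_+g,\qquad\phi_-=\chi_-\,g(\cdot-\lambda_0).\tag{3.1}
$$
Suppose that $\|g\|=c_1\Phi$. By Lemma 3.1, the functions $\phi_\pm$ and their first two derivatives are bounded by $Cc_1$. At every standard question,
$$
|\phi_+(s)-\phi_-(s+\lambda(p))|=|g(s)-g(s+\lambda(p)-\lambda_0)|\le Cc_1\tau .
$$
If $d=0$, the left side is zero. For a small constant $c_1$, Lemma 2.1(iii) shows that $v$ lies in $\mathcal V_S$ and satisfies all standard questions.

*Step 2. The additional questions.* The map $g\mapsto v-v_*$ is linear. For a comparison, we require $\mathbb E_w[v(\zeta)]-\mathbb E_w[v(\zeta')]$ to keep its true value. For a certainty equivalent, we require $\mathbb E_w[v(\xi-\rho_*(\xi))]$ to remain zero. These are at most $M$ homogeneous linear equations on $E$, so they have a solution with $\|g\|=c_1\Phi$. The corresponding $v$ lies in $\mathcal V$.

*Step 3. A prospect whose risk is overestimated.* Let $I_\pm$ be the closed interval of length $\theta_0$ with right endpoint $\log u_\pm^*(R/2)$. Choose $s\in I_+$ maximizing $g$, and $t\in I_-$ minimizing $g(\cdot-\lambda_0)$. As $g$ has mean zero, $g(s)-g(t-\lambda_0)\ge\|g\|$. In particular,
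$$
\phi_+(s)-\phi_-(t)\ge\|g\|/2.\tag{3.2}
$$
Let $x=X_+(s)$ and $y=X_-(t)$, both of which lie in $[c,R/2]$. Choose $p\in(0,1)$ with $\lambda(p)=t-s$, and let $\xi=A_{x+y,p}$. Then $\rho_*(\xi)=y$, and (2.5) gives $H(y)\ge\|g\|/4$. By (2.4), $|H'|\le C$ on $[y,y+x/2]$. Therefore $\rho_v(\xi)\ge y+c\|g\|$. ∎

**Example 3.1.** Let
$$
w^\pm(p)=\frac{p^{0.6}}{p^{0.6}+(1-p)^{0.6}},\qquad\text{so that}\qquad\lambda(p)=0.6\log\frac p{1-p}.\tag{3.3}
$$
The familiar levels $0.1,\,0.25,\,0.5,\,0.75,\,0.9$ have odds $1/9,\,1/3,\,1,\,3,\,9$, so $d=0$. Even exact certainty equivalents for every stake at these five levels leave a positive error. No finite number of additional questions removes it.

## 4 An elicitation scheme attaining the lower bound

**Definition 4.1.** A family of standard questions is *$n$-complete* if, for every $p\in P$ and $j=1,\dots,n$, it contains a question of level $p$ with $\sqrt r\in((j-1)/n,\,j/n]$ and tolerance at most $j^{-2}$.

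For the comparisons we use the maximum utility split idea of [4], on a logarithmic scale and within a fixed window $[x_0,x_1]$. Put $T=\lambda(\bar p)-\lambda(\underline p)$ and $J=[\log u_+^*(x_0),\log u_+^*(x_1)]$. We require
$$
|J|>T,\qquad\max J+T<S_{\bar p}.\tag{4.1}
$$
By (2.3), this holds whenever $x_1$ and $x_0/x_1$ are sufficiently small positive constants.

**Algorithm 4.1.** Let $\mathcal V^0$ be generated by the standard questions. For $m=0,1,\dots$, perform the following steps.

*Step 1.* For $x\in[x_0,x_1]$, let $\underline I(x)$ and $\bar I(x)$ be the infimum and supremum of $\log(v(x)/v(x_1))$ over $\mathcal V^m$. Choose $x$ maximizing $\bar I(x)-\underline I(x)$.

*Step 2.* Choose $p$ with $\log w^+(p)=(\underline I(x)+\bar I(x))/2$. Ask the DM to compare the sure amount $x$ with $A_{x_1,p}$, and add the resulting constraint to obtain $\mathcal V^{m+1}$.

The maximum exists by Lemma 2.1(i). Each round at least halves the width $\bar I-\underline I$ at the chosen point.

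**Theorem 4.1.** Let Assumption 2.1 and (4.1) hold. If the standard questions are $n$-complete, then
$$
\operatorname{Err}(\mathcal V^M)\le C\big(\Phi_M(n^{-2})+n^{-2}\big).
$$

The proof is given in Appendix A.2.

Given $\tau$, take $n=\lfloor\tau^{-1/2}\rfloor$ and the $n|P|$ questions $((j/n)^2,p,\tau)$. Theorems 3.1 and 4.1, with Proposition 2.1(i), yield
$$
c\,\Phi_M(\tau)\le\operatorname{Err}(\mathcal V^M)\le C\,\Phi_M(\tau),\qquad0\le M\le\tau^{-1/2}.\tag{4.2}
$$
Further standard questions of the same tolerance can thus improve only the constant. We can also identify the best choice of levels.

**Corollary 4.1.** Let $|P|=m\ge3$ and $(M+1)^2\tau\le1$. Under the hypotheses of Theorem 3.1,
$$
\operatorname{Err}(\mathcal V)\ge c\left(\frac{\tau^{m-2}}{M+1}\right)^{2/(2m-3)}.
$$
The scheme in (4.2) attains this order if $\lambda(P)$ is an affine image of $\{0\}\cup\{2^{i/(m-1)}:0\le i\le m-2\}$.

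**Proof.** The bound in Proposition 2.1(ii) is non-increasing in $d$, and $d\le m-2$. This proves the first assertion. For the stated levels, $d=m-2$ and we may take $1,\alpha_1,\dots,\alpha_d$ to be a basis of a real number field. Such numbers satisfy $\Delta(q)\ge cq^{-1/d}$ by Perron's theorem [3, Chapter V]. Now apply Proposition 2.1(iii). ∎

**Remark 4.1.** The model of [17] also maximizes over a ball of weighting functions when the risk is evaluated. Suppose that the ball contains the true pair and lies within uniform distance $\varrho$ of it. Our lower bounds then remain valid, and our upper bounds increase by at most $C\varrho$. Indeed, inequality (A.4) below compares $\rho_v$ with $\rho_{v_*}$ under any weighting functions. Changing those functions moves $\mathbb E_w[v_*(\xi-z)]$ by at most $C\varrho$, while (2.1) and $v_*'\ge c$ show that this quantity decreases in $z$ at a rate of at least $c$.

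## 5 Random questionnaires

### 5.1 The convergence rate

Let the standard questions $(r_k,p_k,\tau_k)$, $k=1,2,\dots$, be independent and have independent components. Suppose that $p_k$ is uniform on $P$ and
$$
\mathbb P(r_k\le r)=r^a,\qquad\mathbb P(\tau_k\le t)=(t/\bar\tau)^b\quad(0<t\le\bar\tau\le1),\tag{5.1}
$$
where $b\ge0$ and $0<a\le b+\frac12$. The case $b=0$ means exact answers. The scheme of [17] has $a=b=1$ and $\bar\tau=0.05$. Put
$$
\eta_K=K^{-2/(2b+1)}.
$$
The tolerances are no longer bounded below, so the oscillation of Section 3 has to be corrected to fit the most accurate answers.

**Theorem 5.1.** Let Assumption 2.1 and (5.1) hold. There is a deterministic sequence $\Gamma_K=K^{o(1)}$ such that, almost surely, the first $K$ questions have the following properties for all large $K$.

(i) For every $M$ and any $M$ additional questions,
$$
\operatorname{Err}(\mathcal V)\ge c\,\Phi_M(\eta_K)/\Gamma_K .
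$$

(ii) If $M+1\le K^{1/(2b+1)}$, then Algorithm 4.1, with a window satisfying (4.1), gives
$$
\operatorname{Err}(\mathcal V^M)\le C(\log K)^{2/(2b+1)}\,\Phi_M(\eta_K).
$$

If, for all $\ell$, every nonzero sum of at most $\ell$ shifts has absolute value at least $e^{-C\ell}$, then $\Gamma_K=O(\log K)$.

**Proof.** Part (ii). A question meets the requirement of Definition 4.1 for given $p$ and $j$ with probability at least
$$
cj^{2a-1}n^{-2a}j^{-2b}\ge cn^{-2b-1}.
$$
Take $n=\lfloor c'(K/\log K)^{1/(2b+1)}\rfloor$ with $c'$ small. A union bound shows that $n$-completeness fails with probability at most $K^{-2}$ for large $K$. The assertion follows from the Borel–Cantelli lemma, Theorem 4.1 and Proposition 2.1(i).

Part (i) takes four steps.

*Step 1. A graph with short paths.* Let $\ell$ be the largest integer not exceeding $\log K$ such that every nonzero sum of at most $\ell$ shifts exceeds $4\ell\sqrt{\eta_K}$ in absolute value. For fixed $\ell$ there are finitely many such sums, so $\ell\to\infty$. Under the final hypothesis of the theorem, $\ell\ge c\log K$. Hence $\Gamma_K:=\ell K^{6/\ell}$ has the asserted size.

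With a small constant $c_2$, put
$$
h=c_2K^{-(1+3/\ell)/(2b+1)},\qquad\tau=h^2,\qquad\Phi=\Phi_M(\tau).
$$
Then $cK^{-6/\ell}\eta_K\le\tau\le\eta_K$. By Proposition 2.1(i), it suffices to prove $\operatorname{Err}(\mathcal V)\ge c\Phi/\ell$.

Call question $k$ *accurate* if $\tau_k\le\tau$. Let $s_k$ be its position and put $t_k=s_k+\lambda(p_k)$. Join two accurate questions if $|s_j-s_k|\le4h$ or $|t_j-t_k|\le4h$.

By (2.6), the density of $s_k$ given $p_k$ is at most $a/\kappa$. A question is therefore accurate and adjacent to a given one with probability at most $Ch^{2b+1}$. The expected number of simple paths with $\ell$ edges is at most
$$
K(CKh^{2b+1})^\ell\le K^{-2}.
$$
Almost surely, there is no such path for large $K$. By the Chernoff bound, the number of accurate questions is also eventually at most $CK\eta_K^b\le C\tau^{-1/2}$. Neither event depends on $M$.

*Step 2. The case $\Phi\le C_2\ell\tau$.* The constant $C_2$ will be fixed in Step 4. Regard the accurate questions as additional ones. Theorem 3.1 and Proposition 2.1(i) give
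$$
\operatorname{Err}(\mathcal V)\ge c\min\{\tau,(M+1)^{-2}\}\ge c\Phi/\ell .
$$
From now on, assume $\Phi>C_2\ell\tau$.

*Step 3. Consistent translations.* Choose a rooted spanning tree in each component of the graph. Set $\gamma_k=0$ at the root. For a child $j$ of $k$, set $\gamma_j=\gamma_k$ if $|s_j-s_k|\le4h$, and $\gamma_j=\gamma_k+\lambda(p_k)-\lambda(p_j)$ otherwise. Along each tree edge, $s_k-\gamma_k$ changes by at most $4h$.

Any two vertices $j,k$ of a component are joined by fewer than $\ell$ tree edges. Hence $\gamma_j-\gamma_k$ is a sum of fewer than $\ell$ shifts, and it lies within $4h(\ell-1)$ of $s_j-s_k$. It follows that
$$
\begin{aligned}
|s_j-s_k|\le4h&\ \Longrightarrow\ \gamma_j=\gamma_k,\\
|t_j-t_k|\le4h&\ \Longrightarrow\ \gamma_j+\lambda(p_j)=\gamma_k+\lambda(p_k).
\end{aligned}\tag{5.2}
$$
Indeed, in each line the difference of the two sides is a sum of at most $\ell$ shifts with absolute value at most $4h\ell$. It vanishes by the choice of $\ell$.

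*Step 4. Correcting the oscillation.* Take $g$ in the space $E$ of Section 3, and write $g_\gamma=g(\cdot-\gamma)-g$.

Let $I$ be a component of the union of the intervals $[s_k-2h,s_k+2h]$ over accurate $k$. By (5.2), all its centres have the same label $\gamma_I$. Choose a smooth $\chi_I:\mathbb R\to[0,1]$ supported in $I$, equal to $1$ at these centres, with $\|\chi_I^{(j)}\|\le Ch^{-j}$ for $j=1,2$. In the first formula of (3.1), replace $g$ by
$$
g+\sum_I\chi_I\,g_{\gamma_I}.
$$
Correct $g(\cdot-\lambda_0)$ in the same way around the points $t_k$, using the labels $\gamma_k+\lambda(p_k)-\lambda_0$. The resulting $\phi_\pm$ depend linearly on $g$, and every accurate question has
$$
\phi_+(s_k)=g(s_k-\gamma_k)=\phi_-(t_k).
$$

Let $\|g\|=c_1\Phi/\ell$. Each label $\gamma$ is a sum of at most $\ell$ shifts. Lemma 3.1, applied to $g$ and then to $g_\gamma\in E$, gives
$$
\|g_\gamma\|\le C\ell(\tau/\Phi)\|g\|=Cc_1h^2,\qquad\|g_\gamma^{(j)}\|\le Cc_1h^{2-j}\quad(j=1,2).
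$$
Fix $C_2\ge1$ so large that the first bound is at most $\|g\|/4$.

On each branch the corrections have disjoint supports. Thus $\phi_\pm$ and their first two derivatives are bounded by $Cc_1$, and $|\phi_+(s_k)-\phi_-(t_k)|\le Cc_1\tau$ for every $k$. For small $c_1$, Lemma 2.1(iii) shows that all $K$ questions are satisfied.

Inequality (3.2) survives the corrections. Steps 2 and 3 of the proof of Theorem 3.1 therefore apply and give $\operatorname{Err}(\mathcal V)\ge c\Phi/\ell$. ∎

### 5.2 The test example

In [17, Section 5], $u_+^*(x)=x^{1/3}$ and $u_-^*(x)=1.5x^{0.2}$ on $[0,0.5]$, and $P=\{0.1,\dots,0.9\}$. The weighting functions agree with (3.3) on $P$. After rescaling $[0,0.5]$ to $[0,1]$, Assumption 2.1 holds, and so does (2.2) with $R=0.9$.

Let $\omega$ be the infimum of the numbers $\omega'$ for which
$$
|k_1\log2+k_2\log3+k_3\log7|\ge c(\omega')\big(\max_i|k_i|\big)^{-\omega'}\qquad(0\ne k\in\mathbb Z^3).
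$$
Dirichlet's theorem gives $\omega\ge2$, and Baker's theorem [2, Chapter 3] gives $\omega<\infty$. The equality $\omega=2$ is a special case of the Lang–Waldschmidt conjecture [13] and, as far as we know, is open.

**Corollary 5.1.** In this example, the following assertions hold almost surely.

(i) For all large $K$, all $M$ with $M+1\le K^{1/3}$, and any $M$ additional questions,
$$
\operatorname{Err}(\mathcal V)\ge\frac{c\,K^{-8/15}(M+1)^{-2/5}}{\log K}.
$$

(ii) If $M$ is fixed, then
$$
e_*:=\liminf_{K\to\infty}\frac{-\log\operatorname{Err}(\mathcal V)}{\log K}=\frac4{3(2+\sigma)},\qquad\text{where}\quad\sigma:=\limsup_{q\to\infty}\frac{-\log\Delta(q)}{\log q}.
$$
In particular $0<e_*\le8/15$, and $e_*=8/15$ if and only if $\omega=2$.

**Proof.** The group $\Lambda$ is generated by $0.6$ times the logarithms of $9$, $4$, $7/3$ and $3/2$. Since $9=4(3/2)^2$, the last three give a basis, and $d=2$. This group has index two in the group generated by $0.6\log2$, $0.6\log3$ and $0.6\log7$.

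A nonzero sum of at most $\ell$ shifts equals $0.6\log(m/m')$ for distinct positive integers $m,m'\le81^\ell$. Its absolute value is at least $0.6\cdot81^{-\ell}$, so $\Gamma_K=O(\log K)$. Part (i) now follows from Theorem 5.1 and Proposition 2.1(ii), with $\eta_K=K^{-2/3}$.

For part (ii), Proposition 2.1(i) gives $\Phi_M\ge\Phi_0/(M+1)^2$. Additional questions never increase the error, so Theorem 5.1 yields
$$
\operatorname{Err}(\mathcal V)=K^{o(1)}\Phi_0(\eta_K).
$$
For $\sigma'>\sigma$, Proposition 2.1(iii) gives $\Phi_0(\eta_K)\le C\eta_K^{2/(2+\sigma')}$. For $0\le\sigma'<\sigma$, infinitely many $q$ have $\Delta(q)\le q^{-\sigma'}$. For each of them, the largest $K$ with $\eta_K\ge q^{-2-\sigma'}$ satisfies
$$
\Phi_0(\eta_K)\ge q^{-2}\ge c\eta_K^{2/(2+\sigma')}.
$$
This proves the formula for $e_*$.

Finally, Khintchine's transference theorem [3, Chapter V] states that the simultaneous and linear form exponents of a pair of numbers satisfy
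$$
\frac\omega{\omega+2}\le\sigma\le\frac{\omega-1}2.\tag{5.3}
$$
Passing to a subgroup of finite index does not change $\omega$. Hence $1/2\le\sigma<\infty$, and $\sigma=1/2$ exactly when $\omega=2$. ∎

A recent preprint of Chudnovsky [5] states that, for multiplicatively independent positive rationals $a_1,\dots,a_n$ and every $\varepsilon>0$,
$$
\Big|k_0+\sum_{i=1}^n k_i\log a_i\Big|\ge c\big(\max_i|k_i|\big)^{-n-\varepsilon}\qquad(0\ne k\in\mathbb Z^{n+1}).
$$
Granting this result, which we use nowhere else, $\omega\le3$ and (5.3) gives
$$
4/9\le e_*\le8/15 .
$$

For comparison, keep $M$ fixed and use the levels of Corollary 4.1, scaled so that the extreme ones remain $0.1$ and $0.9$. Four such levels already give error $K^{-8/15+o(1)}$, and nine give $K^{-28/45+o(1)}$.

## 6 Concluding remarks

For power-type value functions, the probability levels of a certainty equivalent questionnaire decide whether the preference robust risk converges to the true risk, and at what rate. Round probabilities can be a poor choice, because their odds satisfy multiplicative relations.

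The analysis has several limits. The weighting functions are known during elicitation. Assumption 2.1 excludes value functions that are nearly linear at the reference point, such as exponential ones. The error is uniform over prospects, and the two-outcome prospect in the lower bound depends on the questionnaire, so a prescribed prospect may be evaluated more accurately. For random questionnaires a subpolynomial gap remains, which is a power of $\log K$ in the test example.

## Appendix A Supplementary materials

### A.1 A packing lemma

Call $s,s'\in\mathbb R$ *$\varepsilon$-linked* if some $k\in\mathbb Z^{d+1}$ satisfies
$$
\Big|s+\sum_{i=0}^dk_i\theta_i-s'\Big|\le C_0\theta_0\sqrt\varepsilon,\qquad|k_i|\le C_0\varepsilon/\tau\quad(1\le i\le d).
$$

**Lemma A.1.** There is $C_0$, depending only on $d$, such that for $\varepsilon>2\tau$ any family of pairwise unlinked numbers has at most $1+3N(\varepsilon)$ members.

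**Proof.** Consider the mutually dual lattices in $\mathbb R^{d+1}$
$$
\mathcal L=\Big\{\Big(\tfrac{k_0+k\cdot\alpha}{\sqrt\varepsilon},\ \tfrac\tau\varepsilon k\Big)\Big\},\qquad\mathcal L^*=\Big\{\Big(\sqrt\varepsilon\,q,\ \tfrac\varepsilon\tau(j-q\alpha)\Big)\Big\},
$$
where $k_0,q\in\mathbb Z$ and $k,j\in\mathbb Z^d$. Since $\tau/\varepsilon<1/2$, the cube $[-1,1]^{d+1}$ contains exactly $1+2N(\varepsilon)$ points of $\mathcal L^*$. By taking differences, no unit cube with sides parallel to the axes contains more.

Let $G$ be the autocorrelation of a smooth, compactly supported probability density. Then $G\ge0$ and $0\le\hat G\le\hat G(0)=1$. Dilate the density until $\sum_Q\sup_Q\hat G\le1/2$, where $Q$ runs over the integer unit cubes not contained in $[-1,1]^{d+1}$. Choose $C_0$ so that $G$ is supported in $[-C_0,C_0]^{d+1}$. We have
$$
\sum_{y\in\mathcal L^*}\hat G(y)\le\tfrac32(1+2N(\varepsilon)).
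$$

Let $s_1,\dots,s_m$ be pairwise unlinked and put $z_i=(s_i/(\theta_0\sqrt\varepsilon),0)$. In the sum $\sum_{i,j}\sum_{x\in\mathcal L}G(z_i-z_j+x)$, only terms with $i=j$ survive. Applying Poisson summation to the diagonal part and to the whole sum gives
$$
m\sum_{y\in\mathcal L^*}\hat G(y)=\sum_{y\in\mathcal L^*}\hat G(y)\Big|\sum_je^{2\pi\mathrm i\,y\cdot z_j}\Big|^2\ge m^2 .
$$
Thus the integer $m$ is at most $\frac32+3N(\varepsilon)$. ∎

### A.2 Proof of Theorem 4.1

Put $\tau=n^{-2}$. Since the error is at most $1$, we may assume that $n$ is large. Multiply each $v\in\mathcal V^0$ by a positive constant so that $f_+(\max J)=0$. This affects neither $\rho_v$, nor the algorithm, nor Lemma 2.1(i)–(ii).

Write $J^t$ for the closed $t$-neighbourhood of $J$. By (2.2) and (4.1), we can fix $\delta\in(0,1)$ with
$$
|J|\ge T+2\delta,\qquad\max J+T+5\delta\le S_{\bar p},\qquad R\le X_\pm(B_\pm-2\delta).
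$$

**Step 1. The Moreau envelopes are almost invariant.** For $D\ge L/\delta$, let
$$
F_\pm(s)=\min_z\{f_\pm(z)+D(z-s)^2\}.
$$
By the Lipschitz bound, a minimizer $z$ lies within $\delta$ of $s$. If $s\le B_\pm-\delta$, it is interior to the domain, and for all $z'$,
$$
f_\pm(z')+D(z'-s)^2\le F_\pm(s)+2D(z'-z)^2.\tag{A.1}
$$
Indeed, the left side minus $2D(z'-z)^2$ is concave in $z'$. It is touched from below at $z$ by $F_\pm(s)-2D(z'-z)^2$, so its supergradient there is zero.

We claim that, for $p\in P$,
$$
|F_+(s)-F_-(s+\lambda(p))|\le\frac{CD\tau}{X_+(s)}\qquad\text{if }s\le S_p-\delta\text{ and }X_+(s)\ge C\tau.\tag{A.2}
$$
Let $z\le S_p$ be a minimizer for $F_+(s)$. Let $r$ be the stake with position $z$ at level $p$, and put $j=\lceil n\sqrt r\rceil$. Since $r\ge X_+(z)\ge cX_+(s)$, we have $j^{-2}\le C\tau/X_+(s)$. A large enough constant in the hypothesis of (A.2) ensures $j\ge2$ and $j^{-2}\le c_0$.

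By completeness and (2.6), some question of level $p$ has tolerance at most $j^{-2}$ and position $z'$ with $|z'-z|\le2\log(j/(j-1))\le4/j$. Lemma 2.1(ii) and (A.1) give
$$
F_-(s+\lambda(p))\le f_-(z'+\lambda(p))+D(z'-s)^2\le F_+(s)+CDj^{-2}.
$$
Starting instead from a minimizer $z+\lambda(p)$ for $F_-(s+\lambda(p))$ gives the reverse inequality. This proves (A.2).

**Step 2. A bound on $J$ extends to both branches.** Suppose that $|f_+|\le W$ on $J$, and take $D=L/\delta$. Then $|F_+|\le W$ on a subinterval of $J$ of length $T$.

Since $B_+-T\le S_{\bar p}$, we may apply (A.2) at $(s,\underline p)$ and at $(s-T,\bar p)$. This gives
$$
|F_+(s)-F_+(s-T)|\le C\tau/X_+(s-T)
$$
whenever $s\le B_+-\delta$ and $X_+(s-T)\ge C\tau$.

Move from any $s$ into that subinterval by steps of length $T$. From below, the errors are dominated by a geometric series, because $X_+(s+T)\ge e^TX_+(s)$. From above, boundedly many steps suffice. Using (A.2) at $\bar p$ and (2.6) for the negative branch, we obtain
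$$
|F_\pm(s)|\le W+C\tau/X_\pm(s)\qquad\text{if }s\le B_\pm-\delta\text{ and }X_\pm(s)\ge C\tau.
$$

Next, (A.1) with $z'=s$ gives
$$
0\le f_\pm(s)-F_\pm(s)\le2D(s-z)^2=2(F_\pm(s)-f_\pm(z))\le2(F_\pm(s)-F_\pm(z)).
$$
Therefore
$$
|f_\pm(s)|\le5W+C\tau/X_\pm(s)\qquad\text{if }s\le B_\pm-2\delta\text{ and }X_\pm(s)\ge C\tau.\tag{A.3}
$$

**Step 3. A bound on $J$ controls the risk.** By (A.3), for some $\eta=C(W+\tau)$ we have
$$
|\log(u_\pm(x)/u_\pm^*(x))|\le\eta/x,\qquad \eta\le x\le R.
$$
We show that $\rho_v(\xi)\le\rho_*(\xi)+C\eta$ for $0\le\xi\le R$. We may assume that $\eta$ is smaller than a suitable constant.

For $\eta\le x\le R$, (2.3) gives
$$
u_\pm^*\big((x-C\eta)_+\big)\le u^*_\pm\big(xe^{-\eta/(\kappa x)}\big)\le u_\pm(x)\le u^*_\pm\big(xe^{\eta/(\kappa x)}\big)\le u^*_\pm(x+C\eta).
$$
By monotonicity, the outer bounds extend to $0\le x<\eta$ with a larger $C$. Thus
$$
v(x)\le v_*(x+C\eta),\qquad|x|\le R.\tag{A.4}
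$$
Put $y=\rho_*(\xi)+C\eta$. If $y\ge R$, then $\rho_v(\xi)\le y$ trivially. Otherwise (A.4) gives $\mathbb E_w[v(\xi-y)]\le\mathbb E_w[v_*(\xi-\rho_*(\xi))]=0$, with the same conclusion.

**Step 4. Linked points have close values.** Suppose that $|f_+|\le W$ on $J$, where $W\le4L|J|$. We claim that there is a constant $c_3\in(0,1)$ such that, if $\varepsilon=c_3W>2\tau$, then
$$
|f_+(s)-f_+(s')|\le W/8\qquad\text{for all }\varepsilon\text{-linked }s,s'\in J.\tag{A.5}
$$

By (A.3), $|f_+|\le CW$ on $J^{3\delta}$. Lemma 2.1(i) gives
$$
f_+(s\pm t)\le f_+(s)\pm tf_+'(s)+Lt^2.
$$
Taking $t=c\sqrt W\le\delta$ shows that $|f_+'|\le C\sqrt W$ on $J^{2\delta}$. Consequently $0\le f_+-F_+\le CW/D$ on $J^\delta$, with $C$ independent of $D$. Fix a constant $D\ge L/\delta$ for which this bound is at most $W/20$.

Let $\gamma=\sum k_i\theta_i$ link $s$ to $s'$. For small $c_3$ we have $s+\gamma\in J^\delta$. Then $\gamma$ is bounded, so $|k_0|\le C\varepsilon/\tau$ as well. Hence $\gamma$ is a sum of at most $C\varepsilon/\tau$ shifts.

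Starting at $s$, add a remaining positive shift when below $s+\gamma$, a remaining negative shift when above it, and any remaining shift when at it. All shifts have size at most $T$, so the path stays in $J^{\delta+T}$. By two applications of (A.2), each shift changes $F_+$ by at most $C\tau$. It follows that
$$
|f_+(s)-f_+(s')|\le W/10+C\varepsilon+C\sqrt{W\varepsilon}.
$$
This proves (A.5) for small $c_3$.

**Step 5. Counting the rounds.** Let the algorithm run indefinitely. Let $W_m(s)$ be the width of the range of $f_+(s)$ over $\mathcal V^m$, and put $W_m=\max_{s\in J}W_m(s)$. These quantities are non-increasing in $m$, and $W_0\le2L|J|$. Since $v_*\in\mathcal V^m$, every $v\in\mathcal V^m$ has $|f_+|\le W_m$ on $J$.

Fix $W>2\tau/c_3$ and consider the rounds with $3W/4<W_m\le W$. If there is such a round, then $W\le4L|J|$, and (A.5) shows that in this round the widths at $c_3W$-linked points differ by at most $W/4$.

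The chosen point has width above $3W/4$. Each point chosen in an earlier such round has width at most $W/2$, and $\max J$ has width zero. These points are therefore pairwise unlinked. By Lemma A.1, there are at most $3N(c_3W)$ such rounds.

For $\bar W>2\tau/c_3$, the number of $m\ge0$ with $W_m>\bar W$ is consequently at most
$$
3\sum_{i\ge1}N\big(c_3(4/3)^i\bar W\big)\le3N(c_3\bar W)\sum_{i\ge1}\big\lfloor(4/3)^{i/2}\big\rfloor^{-1}\le N(c_4\bar W)
$$
for some constant $c_4>0$. Both inequalities use Proposition 2.1(i).

Take $\bar W=2\Phi_M(\tau)/c_4+3\tau/c_3$. Then $N(c_4\bar W)\le M$, so $W_M\le\bar W$. Step 3 now gives $\operatorname{Err}(\mathcal V^M)\le C(\Phi_M(\tau)+\tau)$. ∎

## References

[1] B. Armbruster and E. Delage, Decision making under uncertainty when preference information is incomplete, *Management Science* 61 (2015).

[2] A. Baker, *Transcendental Number Theory*, Cambridge University Press, 1975.

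[3] J. W. S. Cassels, *An Introduction to Diophantine Approximation*, Cambridge University Press, 1957.

[4] B. Chen, J. Liu and H. Xu, Maximum utility split method for utility preference elicitation, arXiv:2606.12868.

[5] G. V. Chudnovsky, Linear forms in logarithms of rational numbers: an ineffective measure with the best possible exponent, arXiv:2611.30820.

[6] J. Chudziak, Extension problem for principles of equivalent utility, *Aequationes Mathematicae* 93 (2019).

[7] J. Chudziak, M. Halicki and S. Wójcik, Scale invariance of principle of equivalent utility under cumulative prospect theory, *Acta Physica Polonica A* 127 (2015).

[8] H. Cohn and N. Elkies, New upper bounds on sphere packings I, *Annals of Mathematics* 157 (2003).

[9] D. De Canditiis and M. Pensky, Simultaneous wavelet deconvolution in periodic setting, *Scandinavian Journal of Statistics* 33 (2006).

[10] E. Delage, S. Guo and H. Xu, Shortfall risk models when information on loss function is incomplete, *Operations Research* 70 (2022).

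[11] H. Föllmer and A. Schied, Convex measures of risk and trading constraints, *Finance and Stochastics* 6 (2002).

[12] I. M. Johnstone and M. Raimondo, Periodic boxcar deconvolution and Diophantine approximation, *Annals of Statistics* 32 (2004).

[13] S. Lang, *Elliptic Curves: Diophantine Analysis*, Springer, 1978.

[14] T. Mao and J. Cai, Risk measures based on behavioural economics theory, *Finance and Stochastics* 22 (2018).

[15] A. Tversky and D. Kahneman, Advances in prospect theory: cumulative representation of uncertainty, *Journal of Risk and Uncertainty* 5 (1992).

[16] S. Zhang, E. Delage and H. Xu, Adaptive preference elicitation in preference robust CPT-based shortfall, arXiv:2611.02059.

[17] S. Zhang and H. Xu, Preference robust generalized shortfall risk measure based on the cumulative prospect theory when the value function and weighting functions are ambiguous, arXiv:2112.10142.
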